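# Poisson Source Localization from One Time Stamp per Sensor. Change-Point Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source emits a Poisson signal with a sharp front and intensity of order $n$, which is received in Poisson noise by $k\to\infty$ sensors. We ask what a sensor should report to the fusion center if it may send only one shift-equivariant time stamp. The Bayesian estimator of the arrival time is the most accurate stamp, yet it reduces the rate of localization from $nk$ to $n\sqrt k$. The maximum likelihood estimator keeps the rate $nk$ and is worth an explicit fraction $p_1$ of the complete data. No stamp with error $o(k/n)$ does better. For larger errors the best fraction grows in steps. If the tolerated error lies between $k^{r-1}/n$ and $k^r/n$, it equals the probability $p_r$ that the first signal event is among the $r$ events of highest likelihood. We obtain the exact asymptotic minimax risk on every step.

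**Key words:** Inhomogeneous Poisson process, change-point, source localization, fusion center, equivariant estimator, loss of information, minimax bound.

## 1. Introduction

Sensor networks usually locate a source in two steps. Each sensor reduces its record to an estimated arrival time, and a fusion center computes a position from these times. It seems evident that each sensor should use its best estimator. We show that for Poisson signals with a sharp front this is wrong by an order of magnitude, and we find what the sensor should send.

The model is that of Farinetto, Kutoyants and Top [5]. They consider three sensors which transmit their complete records, and prove that the Bayesian estimator (BE) of the position has rate $n$ and is asymptotically efficient. They mention large networks as an alternative asymptotics, and they leave open the study of two-step estimators. Such an estimator was constructed for smooth signals by Chernoyarov and Kutoyants [4], who apply least squares to the maximum likelihood estimators (MLE) of the arrival times. Cusp-type signals are treated in [3] and two sources in [2], where further references can be found. In these works the number of sensors is fixed and the first step is not optimized.

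The idea of judging an estimator by the information it keeps for later pooling is due to Fisher [6]. In regular models the MLE loses a vanishing fraction of the information; see Liu and Ihler [12] for the distributed setting. For cube-root problems, Banerjee, Durot and Sen [1] and Shi, Lu and Song [15] study averages of local estimators. Weiss [18] observes that a compression which is optimal for reconstructing a signal may be poor for localization. The limit law of the MLE of a jump point has been studied by Pflug [14] and by Mosyagin and Shvemler [13], and we claim no novelty for the properties of this law used below.

Our main contribution is a lower bound that holds for all equivariant local rules of a given precision and all fusion rules, together with procedures that attain it. We know of no earlier bound of this kind in a change-point model. We also prove that the law of the local BE has finite Fisher information, so that transmitting it turns a singular problem into a regular one.

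## 2. Statement of the problem

The source is at an unknown point $\vartheta$ of a bounded open convex set $\Theta\subset\mathbb R^2$. The sensors are at known points $\vartheta_1,\dots,\vartheta_k$, which may depend on $k$. They observe independent Poisson processes with intensities
$$
n\Lambda\bigl(t-\tau_j(\vartheta)\bigr),\qquad \Lambda(t)=\lambda_0+\lambda_1\mathbf 1_{\{t\ge0\}},\qquad \tau_j(\vartheta)=\frac{\|\vartheta_j-\vartheta\|}{\nu}.
$$
The constants $\lambda_0,\lambda_1,\nu>0$ are known, and we put $\ell=\ln(1+\lambda_1/\lambda_0)$. We let $k\to\infty$, while $n=n_k\ge1$ is an arbitrary sequence. Time runs over $\mathbb R$, so that shifts act on the records. Finite windows are discussed in Section 6.

From now on time is measured in units of $1/n$. Let $\mathbf P_h$ be the law of the Poisson process $X$ of intensity $\Lambda(t-h)$. The record $X_j$ of sensor $j$ then has law $\mathbf P_{n\tau_j(\vartheta)}$. We regard records as elements of the set $\mathcal X$ of locally finite subsets of $\mathbb R$ with asymptotic density $\lambda_0$ at $-\infty$ and $\lambda_0+\lambda_1$ at $+\infty$.

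A **stamp** is a real measurable function $S(x,\omega)$ of a record $x$ and an independent randomization $\omega$ such that
$$
S(x+h,\omega)=S(x,\omega)+h,\qquad x\in\mathcal X,\ h\in\mathbb R .
$$
In other words, the reported instant does not depend on where the sensor puts the origin of time. Some restriction is necessary, since the digits of a real number can hold a whole record. We usually omit $\omega$.

Sensor $j$ sends $S_{j,k}(X_j)$, and the randomizations of different sensors are independent. For an integer $r\ge1$ we say that the family $(S_{j,k})$ belongs to the class $\mathcal S_r$ if
$$
\max_{j\le k}\mathbf P_0\bigl(|S_{j,k}(X)|>\varepsilon k^r\bigr)\longrightarrow0\qquad\text{for every }\varepsilon>0 .
$$
In the original units, the stamps estimate the arrival times with errors $o_P(k^r/n)$. Every stamp that does not depend on $j$ and $k$ belongs to $\mathcal S_1$.

The likelihood ratio $L(h,x)=d\mathbf P_h/d\mathbf P_0$ is given by
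$$
\ln L(h,x)=\begin{cases}\lambda_1h-\ell\,\#(x\cap[0,h)),&h\ge0,\\ \lambda_1h+\ell\,\#(x\cap[h,0)),&h<0.\end{cases}
$$
It increases between events and drops just after each event. Since $\lambda_0\ell<\lambda_1<(\lambda_0+\lambda_1)\ell$, it decays exponentially at $\pm\infty$. We can therefore arrange the events of $x$ as $t^{(1)},t^{(2)},\dots$ by decreasing likelihood, breaking ties from the left. Three stamps will be considered.

**• Bayesian stamp.** This is the Pitman estimator
$$
\tilde\tau=\int hL(h,x)\,dh\Big/\int L(h,x)\,dh .
$$
It has the smallest mean square error among all stamps.

**• Maximum likelihood stamp.** This is $\hat\tau=t^{(1)}$. We also denote it by $S^{(1)}$.

**• Coded stamp.** Let $r\ge2$, and choose integers $d=d_k\to\infty$ with $d^{2r-1}=o(k)$. Round each offset $t^{(i)}-\hat\tau$, $2\le i\le r$, to the nearest point of $(kd)^{-1}\mathbb Z\cap[-d,d]$. Number the possible vectors of rounded offsets from $1$ to $(2kd^2+1)^{r-1}$, and let $\chi$ be the number of the observed vector. With probability $k^{-1/4}$ replace $\chi$ by $0$. Put
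$$
S^{(r)}=\hat\tau+2d\chi .
$$
Then $|S^{(r)}-\hat\tau|=O(d^{2r-1}k^{r-1})$. So this stamp belongs to $\mathcal S_r$, and its error exceeds $k^{r-1}$ by a factor that may grow as slowly as we wish.

The fusion center may use any estimator $\bar\vartheta_k$ based on the $k$ stamps. We write $\tilde\vartheta_k$ for the posterior mean of $\vartheta$ given the stamps, under a prior density that is continuous and positive on $\overline\Theta$.

## 3. Main results

Let $\mu_k$ be the empirical distribution of the sensor positions.

**Conditions $\mathcal C$.**

- $\mathcal C_1$. *All sensors lie in a compact set $\mathbb D$ disjoint from $\overline\Theta$.*
- $\mathcal C_2$. *The measures $\mu_k$ converge weakly to a measure $\mu$ which is not carried by a line.*

Fix $\vartheta_0\in\Theta$ and put
$$
m(z)=\frac{z-\vartheta_0}{\|z-\vartheta_0\|},\qquad v(z,u)=-\frac{\langle m(z),u\rangle}{\nu}.
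$$
Let $\Pi$ be a Poisson process on $\mathbb D\times\mathbb R$ with intensity $\Lambda(t)\,\mu(dz)\,dt$. Define
$$
\ln Z(u)=\lambda_1\int v(z,u)\,\mu(dz)+\sum_{(z,t)\in\Pi}\ln\frac{\Lambda(t-v(z,u))}{\Lambda(t)},\qquad
\tilde\zeta=\frac{\int_{\mathbb R^2}uZ(u)\,du}{\int_{\mathbb R^2}Z(u)\,du}.
$$
When $\mu$ is uniform on three points, this is the limit model of [5] up to a change of scale.

A record is the superposition of noise events and signal events. Let $N$ be the number of events whose likelihood exceeds that of the first signal event, and put
$$
p_r=\mathbf P(N<r).
$$
Then $p_r\uparrow1$. We shall see that
$$
p_1=\frac{\lambda_1-\lambda_0\ell}{\lambda_0+\lambda_1},\qquad
\mathbf Es^N=\exp\Bigl\{\sum_{i\ge1}\frac{s^i-1}{i}\,a_i\Bigr\},\tag{1}
$$
where, with $\Gamma_i$ a sum of $i$ independent standard exponential variables,
$$
a_i=\mathbf P\bigl(\lambda_1\Gamma_i<i\ell\lambda_0\bigr)+\mathbf P\bigl(\lambda_1\Gamma_i>i\ell(\lambda_0+\lambda_1)\bigr).
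$$

We begin with the lower bound.

**Theorem 1.** *Assume $\mathcal C$, and let the stamps belong to $\mathcal S_r$. Then for every $\vartheta_0\in\Theta$*
$$
\lim_{\delta\to0}\ \liminf_{k\to\infty}\ \inf_{\bar\vartheta_k}\ \sup_{\|\vartheta-\vartheta_0\|<\delta}(nk)^2\,\mathbf E_\vartheta\|\bar\vartheta_k-\vartheta\|^2\ \ge\ \frac{\mathbf E\|\tilde\zeta\|^2}{p_r^2}.\tag{2}
$$

**Definition 1.** *A family of stamps in $\mathcal S_r$ and an estimator $\vartheta_k^*$ based on them are asymptotically efficient in $\mathcal S_r$ if, for every $\vartheta_0\in\Theta$,*
$$
\lim_{\delta\to0}\ \limsup_{k\to\infty}\ \sup_{\|\vartheta-\vartheta_0\|<\delta}(nk)^2\,\mathbf E_\vartheta\|\vartheta^*_k-\vartheta\|^2=\frac{\mathbf E\|\tilde\zeta\|^2}{p_r^2}.
$$

**Theorem 2.** *Assume $\mathcal C$, let $r\ge1$, and let every sensor send $S^{(r)}$. Then*
$$
nk\,(\tilde\vartheta_k-\vartheta_0)\Longrightarrow\tilde\zeta/p_r ,
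$$
*with convergence of all moments, uniformly on compact subsets of $\Theta$. The pair $(S^{(r)},\tilde\vartheta_k)$ is asymptotically efficient in $\mathcal S_r$. If the complete records are transmitted, this convergence and the bound (2) hold with $1$ in place of $p_r$.*

Thus $k$ sensors that send their MLEs are worth exactly $p_1k$ sensors that send everything. Among fixed rules the MLE is essentially the only optimal one.

**Proposition 1.** *Assume $\mathcal C$. Suppose that a stamp $S$ not depending on $j$ and $k$ is, with some estimator, asymptotically efficient in $\mathcal S_1$. Then $S-\hat\tau$ almost surely takes its values in a fixed countable set.*

The Bayesian stamp does not even attain the right rate.

**Theorem 3.** *The density $g$ of $\tilde\tau$ under $\mathbf P_0$ is absolutely continuous, and $I=\int (g')^2/g$ is finite and positive. Assume $\mathcal C$, let every sensor send $\tilde\tau$, and put $\mathbb I=I\nu^{-2}\int m(z)m(z)^\top\mu(dz)$. Then*
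$$
\lim_{\delta\to0}\ \liminf_{k\to\infty}\ \inf_{\bar\vartheta_k}\ \sup_{\|\vartheta-\vartheta_0\|<\delta}n^2k\,\mathbf E_\vartheta\|\bar\vartheta_k-\vartheta\|^2=\operatorname{tr}\mathbb I^{-1}.
$$
*This value is attained by $\tilde\vartheta_k$, and $n\sqrt k\,(\tilde\vartheta_k-\vartheta_0)\Longrightarrow\mathcal N(0,\mathbb I^{-1})$.*

Let us describe the idea of the proofs. The error of any stamp is the exponential waiting time for the first signal event plus an independent variable with some law $\kappa$. At the scale $1/k$, the only informative part of $\kappa$ is the part that looks atomic at this scale. This part defines a list of events at which the stamp points, and its mass is the probability that the list contains the first signal event. A stamp with $o(k^r)$ room cannot point at more than $r$ events. Finally, no list of $r$ events is better than $t^{(1)},\dots,t^{(r)}$. The MLE points at $t^{(1)}$, whereas the BE is an average and points at no event.

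## 4. Proofs

The letters $c,C$ denote positive constants that do not depend on $j,k,n$. We write $\|\cdot\|$ also for the variation norm, and $\rho^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $\rho^2$ is subadditive over products, is at most the $\chi^2$-divergence, and satisfies $\rho^2\le\|P-Q\|\le2\rho$.

Put $X^\circ=X\cup\{0\}$, where $X\sim\mathbf P_0$. For a stamp $S$, let $Q_h$ be its law under $\mathbf P_h$ and let $\kappa$ be the law of $S(X^\circ)$. The translate of a measure $\sigma$ by $t$ is denoted $\sigma^t$.

**Lemma 1.** *Let $\eta$ be exponential with rate $\lambda_1$ and independent of $X^\circ$. Then $X^\circ+\eta\sim\mathbf P_0$. Consequently $Q_0$ has a density $g$, and*
$$
Q_h=\lambda_1\int_h^\infty e^{-\lambda_1(t-h)}\kappa^t\,dt,\qquad g(y)=\lambda_1\int_{(-\infty,y]}e^{-\lambda_1(y-z)}\kappa(dz).\tag{3}
$$
*Under $\mathbf P_h$, the mean measure of $\{t^{(1)},\dots,t^{(r)}\}$ has density*
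$$
\Lambda(t-h)\bigl(p_r+O(|t-h|)\bigr).\tag{4}
$$
*Moreover,*
$$
\mathbf P_0(|\hat\tau|>y)\le2e^{-cy}.\tag{5}
$$

**Proof.** The first signal event occurs at an exponential time $\eta$. Seen from this event, the later signal events and the stationary noise form a process with law $\mathbf P_0$, independent of $\eta$. This proves the first claim, and (3) follows by equivariance.

By the Mecke formula [10, Theorem 4.1], the density in (4) is $\Lambda(t-h)$ times the $\mathbf P_h$-probability that $t$ is among the $r$ best events of $X\cup\{t\}$. Under $\mathbf P_t$ this probability is $p_r$, and $\|\mathbf P_h-\mathbf P_t\|\le C|t-h|$.

For $c=\frac12(\sqrt{\lambda_0+\lambda_1}-\sqrt{\lambda_0})^2$, the process $e^{c|h|}L^{1/2}(h,X)$ is a martingale in $|h|$ on each half-line. Since $L(\hat\tau,X)\ge1$, Doob's inequality gives (5). ∎

Enumerate $X^\circ=\{t_i\}_{i\in\mathbb Z}$ in increasing order, with $t_0=0$. The gaps $\gamma_i=t_i-t_{i-1}$ are independent and exponential, with rate $\lambda_0$ for $i\le0$ and rate $\lambda_0+\lambda_1$ for $i\ge1$. Put
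$$
L_i=L(t_i,X^\circ)=e^{\lambda_1t_i-\ell i},\qquad w_i=L_i\Big/\sum_lL_l .
$$
Then $N=\#\{i:L_i>1\}$. A *list* is a measurable, possibly randomized choice of a subset $A(x)\subset x$ such that $A(x+h)=A(x)+h$.

**Lemma 2.** *Every list satisfies*
$$
\mathbf P\bigl(0\in A(X^\circ)\bigr)=\mathbf E\sum_{i:\ t_i\in A(X^\circ)}w_i .\tag{6}
$$
*If the list has at most $r$ elements, this probability is at most $p_r$. The formulas (1) hold.*

**Proof.** We use the re-rooting argument of Palm theory. Multiplying the law of the gaps by the density $L_i$ moves the change of rate from index $0$ to index $i$. Hence $\mathbf E[L_iF(X^\circ-t_i)]=\mathbf EF(X^\circ)$ for every $F\ge0$. Taking $F=w_{-i}\mathbf 1_{\{0\in A\}}$ and using $L_iw_0=w_i$, we get
$$
\mathbf E\bigl[w_i\mathbf 1_{\{t_i\in A\}}\bigr]=\mathbf E\bigl[w_{-i}\mathbf 1_{\{0\in A\}}\bigr].
$$
Summation over $i$ gives (6). Among lists of at most $r$ events, the right side of (6) is largest for $\{t^{(1)},\dots,t^{(r)}\}$. For that list the left side is $p_r$.

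The sequences $(\ln L_i)_{i\ge0}$ and $(\ln L_{-i})_{i\ge0}$ are independent random walks with negative drift. By the formula of Sparre Andersen and Spitzer [16], the number of positive terms of such a walk $(Y_i)$ has generating function $\exp\sum_i i^{-1}(s^i-1)\mathbf P(Y_i>0)$. This gives the second formula in (1).

The martingale $(L_i)_{i\ge0}$ tends to $0$. By lack of memory, its first value above $1$, if there is one, is distributed as $e^{\lambda_1\gamma_1}$ and has mean $e^\ell$. By optional stopping, it never exceeds $1$ with probability $1-e^{-\ell}=\lambda_1/(\lambda_0+\lambda_1)$.

On the other side, all $L_{-i}$ are at most $1$ if and only if $\ell\,\#(X\cap[-s,0))\le\lambda_1s$ for all $s>0$. By the ballot theorem [17], this has probability $1-\lambda_0\ell/\lambda_1$. The product of the two probabilities is $p_1$. ∎

In the next three lemmas the stamps belong to $\mathcal S_r$. We omit the indices $j,k$, and all estimates are uniform in $j$. By Lemma 1 there are integers $\Delta_k=o(k^r)$ such that $\kappa([-\Delta_k,\Delta_k))\to1$.

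Call the intervals $[a,a+1)$, $a\in\mathbb Z$, *blocks*, and the intervals $[i/k,(i+1)/k)$, $i\in\mathbb Z$, *cells*. Fix $\varepsilon\in(0,1)$. A cell $U$ of a block $J$ is *heavy* if
$$
J\subset[-\Delta_k,\Delta_k)\quad\text{and}\quad\kappa(U)>\varepsilon\kappa(J).
$$
A block contains at most $1/\varepsilon$ heavy cells. Let $H$ be the union of the heavy cells. Let $\kappa_1$ and $\kappa_0$ be the restrictions of $\kappa$ to $H$ and to its complement.

**Lemma 3.** *We have $\kappa(H)\le p_r+o(1)$.*

**Proof.** Fix an integer $K$ and consider the list
$$
A(x)=\{t\in x:\ |t-\hat\tau(x)|\le K,\ S(x)-t\in H\}.
$$
If $S(X^\circ)\in H$ and $|\hat\tau(X^\circ)|\le K$, then $0\in A(X^\circ)$. Apply Lemma 2 to the list that equals $A$ when $\#A\le r$ and is empty otherwise. This gives
$$
\kappa(H)\le p_r+\mathbf P\bigl(|\hat\tau(X^\circ)|>K\bigr)+\mathbf P\bigl(0\in A(X^\circ),\ \#A(X^\circ)>r\bigr).
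$$
On the last event, $X$ contains $r$ distinct points that form an element of the deterministic set
$$
G=\bigl\{s\in[-2K,2K]^r:\ \text{there is }y\in H\text{ with }y-s_1,\dots,y-s_r\in H\bigr\}.
$$
There are at most $2\Delta_k/\varepsilon$ choices for the cell of $y$, and then at most $(4K+1)/\varepsilon$ choices for the cell of each $y-s_i$. Once the cells are chosen, each $s_i$ lies in an interval of length $2/k$. The Lebesgue measure of $G$ therefore satisfies
$$
|G|\le\frac{2\Delta_k}{\varepsilon}\Bigl(\frac{8K+2}{\varepsilon k}\Bigr)^r\longrightarrow0 .
$$
The expected number of $r$-tuples of distinct points of $X$ in $G$ is at most $(\lambda_0+\lambda_1)^r|G|$. Let $k\to\infty$ and then $K\to\infty$. ∎

Fix an integer $M\ge1$. In Lemmas 4–7 the constants may depend on $M$, but not on $\varepsilon$.

**Lemma 4.** *We have*
$$
\int\frac{\kappa_0([y-2M/k,\,y])^2}{g(y)}\,dy\le\frac{C\sqrt\varepsilon+o(1)}{k}.
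$$

**Proof.** The interval $V_y=[y-2M/k,y]$ meets $2M+1$ cells. So the numerator is at most $(2M+1)\sum_U\kappa(U\cap V_y)^2$, where $U$ runs over the cells that are not heavy.

Let $U$ lie in the block $J$, and let $F_U$ be the $\kappa$-mass of the part of $J$ to the left of $U$. The values of $y$ for which $V_y$ meets $U$ form an interval of length $(2M+1)/k$. For such $y$ put $b=\kappa(U\cap V_y)\le\kappa(U)$. By (3), $g(y)\ge c(F_U+b)$. Since $b^2/(F_U+b)$ increases in $b$, the integral is at most
$$
\frac Ck\sum_U\frac{\kappa(U)^2}{F_U+\kappa(U)},
$$
with $0/0=0$.

Each term is at most $\kappa(U)$, so the cells outside $[-\Delta_k,\Delta_k)$ contribute $o(1)$ to the sum. For the remaining cells $\kappa(U)\le\varepsilon\kappa(J)$, and hence
$$
\frac{\kappa(U)^2}{F_U+\kappa(U)}\le\frac{\sqrt{\varepsilon\kappa(J)}\,\kappa(U)}{\sqrt{F_U+\kappa(U)}}
\le2\sqrt{\varepsilon\kappa(J)}\Bigl(\sqrt{F_U+\kappa(U)}-\sqrt{F_U}\Bigr).
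$$
By telescoping, the sum over the cells of $J$ is at most $2\sqrt\varepsilon\,\kappa(J)$. ∎

Let $W=[-M/k,M/k]$, and let $\mathbf N_h^p$ be the law of the Poisson process on $W$ with intensity $p\Lambda(t-h)$. The next lemma says that a stamp can be simulated from a thinned record.

**Lemma 5.** *Let $p\in(0,1]$ be such that $\kappa(H)\le p+o(1)$ for every $\varepsilon$. Then there are Markov kernels $\mathcal K$, not depending on $h$, with*
$$
\sup_{h\in W}\rho^2\bigl(Q_h,\mathcal K\mathbf N_h^p\bigr)=o(1/k).
$$

**Proof.** Remainders are measured in variation norm and are uniform in $h\in W$. The law of $X'=X\setminus W$ under $\mathbf P_h$ does not depend on $h\in W$. Let $Q'$ be the law of $S(X')$.

For $t\in W$, the variable $S(X\cup\{t\})$ has law $\kappa^t$ under $\mathbf P_t$. Hence the law of $S(X'\cup\{t\})$ is $\kappa^t+O(1/k)$. The window contains two or more events with probability $O(k^{-2})$, so
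$$
Q_h=Q'+\int_W\Lambda(t-h)(\kappa^t-Q')\,dt+O(k^{-2}).\tag{7}
$$

Put $q=\kappa(H)$ and
$$
Q''=Q'+\lambda_0\int_W\bigl(\kappa_0^t-(1-q)Q'\bigr)dt .
$$
For large $k$ this is a probability measure. Given a sample from $\mathbf N_h^q$, draw from $\kappa_1^t/q$ if the sample consists of a single point $t$, and from $Q''$ otherwise. The result has law
$$
\hat Q_h=Q''+\int_W\Lambda(t-h)(\kappa_1^t-qQ')\,dt+O(k^{-2}).
$$
Subtracting this from (7), we obtain
$$
Q_h-\hat Q_h=\lambda_1\int_h^{M/k}\bigl(\kappa_0^t-(1-q)Q'\bigr)dt+O(k^{-2})
=\sigma_h-\sigma_h(\mathbb R)\,Q_h+O(k^{-2}),
$$
where
$$
\sigma_h=\lambda_1\int_h^{M/k}e^{-\lambda_1(t-h)}\kappa_0^t\,dt .
$$

By (3), $\sigma_h\le Q_h$. Thus $Q_h^*=(1+\sigma_h(\mathbb R))Q_h-\sigma_h$ is a probability measure, and $\hat Q_h=Q_h^*+O(k^{-2})$. The $\chi^2$-divergence of $Q_h^*$ from $Q_h$ is the variance of $d\sigma_h/dQ_h$ under $Q_h$. At the point $y+h$, the density of $Q_h$ is $g(y)$ and that of $\sigma_h$ is at most $\lambda_1\kappa_0([y-2M/k,y])$. Lemma 4 therefore gives
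$$
\rho^2(Q_h,\hat Q_h)\le\frac{C\sqrt\varepsilon+o(1)}k .
$$

Finally, thinning turns $\mathbf N_h^p$ into $\mathbf N_h^{\min(p,q)}=\mathbf N_h^q+o(1/k)$. It remains to let $\varepsilon=\varepsilon_k$ tend to zero sufficiently slowly. ∎

We now return to the network. Put
$$
h_j(u)=n\Bigl[\tau_j\Bigl(\vartheta_0+\frac u{nk}\Bigr)-\tau_j(\vartheta_0)\Bigr],\qquad B_M=\{u:\|u\|\le\nu M\}.
$$
After subtraction of $n\tau_j(\vartheta_0)$, the $j$-th stamp has law $Q_{h_j(u)}$. For $u\in B_M$ we have $h_j(u)\in W$.

Let $\mathcal E^p$ be the experiment in which one observes a Poisson process with intensity $p\Lambda(t-v(z,u))\,\mu(dz)\,dt$. By a change of time scale, its likelihood ratio field is distributed under $u=0$ as $Z(p\,\cdot)$.

**Lemma 6.** *Each of the experiments $\mathcal E^p$ and $\bigl(\bigotimes_j\mathbf N^p_{h_j(u)}\bigr)$ can be obtained from the other by a Markov kernel, with an error $o(1)$ in variation norm, uniformly in $u\in B_M$. This remains true if $h_j$ is defined with centers $\vartheta_{0,k}\to\vartheta_0$.*

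**Proof.** Multiply time by $k$, mark the points of the $j$-th process with $\vartheta_j$, and superpose the processes. This is a sufficient statistic. It is a Poisson process on $\mathbb D\times[-M,M]$ with intensity $p\Lambda(t-v_k(z,u))\mu_k(dz)dt$, where $v_k(\vartheta_j,u)=kh_j(u)$. By $\mathcal C_1$, $v_k-v\to0$ uniformly. In $\mathcal E^p$, the restriction to $|t|\le M$ is sufficient.

By $\mathcal C_2$ we can couple $z_k\sim\mu_k$ and $z\sim\mu$ so that $\mathbf E\|z_k-z\|\to0$. Replace the marks independently according to this coupling, in either direction. The result is a Poisson process whose intensity measure differs from the desired one by at most $C\,\mathbf E|v_k(z_k,u)-v(z,u)|=o(1)$. The laws of the two processes then also differ by $o(1)$. ∎

**Proof of Theorem 1.** We first check that $\tilde\zeta$ is well defined. By $\mathcal C_2$,
$$
\mathbf EZ^{1/2}(u)=\exp\Bigl\{-c\int|v(z,u)|\,\mu(dz)\Bigr\}\le e^{-c'\|u\|}.
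$$
On the unit square centered at $a\in\mathbb Z^2$ we have $Z\le Z(a)e^{C+\ell\xi_a}$, where $\xi_a$ is a Poisson variable with bounded mean. By the Cauchy–Schwarz inequality, the supremum of $Z^{1/4}$ over this square has mean at most $Ce^{-c\|a\|}$. So $Z$ almost surely decays exponentially.

By Lemmas 3, 5 and 6, the joint law of the stamps is within $o(1)$ of a randomization of $\mathcal E^{p_r}$, uniformly in $u\in B_M$. Projecting an estimator of $u$ on $B_M$ does not increase its loss and makes the loss bounded. Hence the left side of (2) is at least the Bayes risk in $\mathcal E^{p_r}$ for the uniform prior on $B_M$.

We finish by the argument of Girshick and Savage [7]. The experiment $\mathcal E^{p_r}$ is invariant under the maps $(z,t)\mapsto(z,t+v(z,u))$. So the Bayes risk equals
$$
\frac1{|B_1|}\int_{B_1}\mathbf E\bigl\|\zeta\bigl(M(B_1-a)\bigr)\bigr\|^2da,\qquad
\zeta(B)=\frac{\int_BuZ(p_ru)\,du}{\int_BZ(p_ru)\,du}.
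$$
For $a$ in the interior of $B_1$, the sets $M(B_1-a)$ increase to $\mathbb R^2$, and $\zeta(M(B_1-a))\to\tilde\zeta/p_r$ almost surely. Fatou's lemma gives (2). ∎

For the stamps $S^{(r)}$, Lemma 5 has a converse.

**Lemma 7.** *Let $S=S^{(r)}$. There is a function of $S$ whose law under $\mathbf P_h$ is $\mathbf N_h^{p_r}+o(1/k)$, uniformly in $h\in W$.*

**Proof.** It suffices to compute from $S$ a configuration of at most $r$ points of $W$ with two properties. Its mean measure must be $p_r\Lambda(t-h)dt+o(1/k)$, and it must contain two or more points with probability $o(1/k)$. For $r=1$ take $\{\hat\tau\}\cap W$ and use (4).

Let $r\ge2$, and let $\chi'$ be the integer nearest to $S/(2d)$. If $\chi'$ is the number of a vector of offsets, the *decoded times* are $S-2d\chi'$ and its translates by these offsets. Otherwise there are none. The output consists of the decoded times that lie in $W$. We compare the decoded times with the *true times* $t^{(1)},\dots,t^{(r)}$ and with the *rounded times*, which are $\hat\tau$ and its translates by the rounded offsets.

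Write the record as $X^\circ+h+\eta$. Given $(X^\circ,\omega)$, the stamp and each true or rounded time equal $\eta$ plus a constant. Let $\mathcal G$ be the event that $\chi\ne0$, all offsets lie in $[-d,d]$, and $|\hat\tau(X^\circ)|\le d/3$. It depends only on $(X^\circ,\omega)$, and $\mathbf P(\mathcal G)\to1$. On $\mathcal G'=\mathcal G\cap\{\eta\le d/3\}$ we have $\chi'=\chi$ for large $k$, so the decoded times are the rounded times.

If a set $Y$ has measure $O(1/k)$ in every unit interval, then uniformly in $a\in\mathbb R$
$$
\mathbf P(\eta+a\in Y)=O(1/k),\qquad \mathbf P(\eta+a\in Y,\ \eta>d/3)=o(1/k).
$$
This applies to $Y=W$. It also applies to the set of values of $S$ that give a nonempty output, since each $\chi'$ contributes at most $r$ translates of $W$. Hence the complement of $\mathcal G'$ contributes $o(1/k)$ to the mean measures on $W$ of all three families of times.

Given $(X^\circ,\omega)\in\mathcal G$, the laws of a true time and of the corresponding rounded time are exponential laws shifted from each other by at most $1/(kd)$. They differ by $O(1/(kd))=o(1/k)$. Together with (4), this gives the required mean measure.

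Finally, two output points on $\mathcal G'$ require two events in $2W$. This has probability $O(k^{-2})$. ∎

Let $\mathcal A(h)=1-\rho^2(Q_0,Q_h)/2$ be the Hellinger affinity. It is an even function of $h$.

**Lemma 8.** *Let $S=S^{(r)}$. For large $k$,*
$$
-\ln\mathcal A(h)\ge c\min\bigl(|h|,k^{-1/2}\bigr)\quad\text{for all }h,\qquad
-\ln\mathcal A(h)\ge c|h|\quad\text{for }|h|\ge k^r .
$$

**Proof.** Let $0<h\le1$. Put $F=[0,h)$ if $r=1$, and $F=[0,h)+2d\mathbb Z$ if $r\ge2$. Then $S\in F$ if and only if $\hat\tau\in F$. By (3), the density $\hat g$ of $\hat\tau$ satisfies $\sup_{[a,a+1]}\hat g\le C\int_{a+1}^{a+2}\hat g$. So the nonzero multiples of $2d$ contribute $h\cdot o(1)$ to the probability of $F$, and (4) gives
$$
Q_0(F)=h\bigl[(\lambda_0+\lambda_1)p_1+O(h)+o(1)\bigr],\qquad Q_h(F)=h\bigl[\lambda_0p_1+O(h)+o(1)\bigr].
$$
Hence $\rho^2(Q_0,Q_h)\ge ch$ for $h\le h_0$, where $h_0>0$ is a constant.

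For $h\ge h_0$, the probabilities that $Q_0$ and $Q_h$ give to $(-\infty,h_0]$ differ by at least
$$
Q_0((0,h_0])\ge k^{-1/4}\,\mathbf P_0(0<\hat\tau\le h_0).
$$
So $\rho^2(Q_0,Q_h)\ge ck^{-1/2}$, which proves the first bound.

For $h\ge k^r$ and large $k$ we have $|S-\hat\tau|<h/4$. Splitting the line at $h/2$ gives $\mathcal A(h)\le2\,\mathbf P_0(|\hat\tau|>h/4)^{1/2}$. The second bound follows from (5). ∎

**Proof of Theorem 2.** We use the following case of Theorem 1.10.2 of Ibragimov and Khasminskii [9]. Let $\varphi_k\to0$, and let $Z_k(u)$ be the likelihood ratio of $\vartheta_0+\varphi_ku$ to $\vartheta_0$. Suppose that, uniformly for $\vartheta_0$ in compact sets:

1. the finite-dimensional distributions of $Z_k$ converge to those of a field $Z_\infty$;
2. $\mathbf E|Z_k^{1/2}(u)-Z_k^{1/2}(u')|^2\le C\|u-u'\|$;
3. $\mathbf EZ_k^{1/2}(u)\le e^{-c\|u\|^\beta}$ for $\|u\|\ge1$ and some $\beta>0$.

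Then $\varphi_k^{-1}(\tilde\vartheta_k-\vartheta_0)$ converges to $\int uZ_\infty/\int Z_\infty$ in law and with all moments, uniformly on compact sets.

Take $\varphi_k=1/(nk)$. By Lemmas 3, 5, 6 and 7, the Le Cam distance between the experiment of the stamps and $\mathcal E^{p_r}$ tends to zero on each $B_M$, along any sequence of centers $\vartheta_{0,k}\to\vartheta_0$. On finite parameter sets, such convergence implies weak convergence of the likelihood ratios [11, Chapter 2]. This gives condition 1 with $Z_\infty(u)=Z(p_ru)$.

Condition 2 follows from $\rho^2(Q_h,Q_{h'})\le\rho^2(\mathbf P_h,\mathbf P_{h'})\le C|h-h'|$ and $|h_j(u)-h_j(u')|\le\|u-u'\|/(\nu k)$.

For condition 3, let $a$ be the midpoint of $\vartheta$ and $\vartheta_0$. Then
$$
\|z-\vartheta\|-\|z-\vartheta_0\|=\frac{2\langle z-a,\vartheta_0-\vartheta\rangle}{\|z-\vartheta\|+\|z-\vartheta_0\|}.
$$
By $\mathcal C$ and compactness, $\int|\langle z-a,e\rangle|\mu_k(dz)\ge c$ for large $k$, all $a\in\overline\Theta$ and all unit vectors $e$. So the numbers $|\tau_j(\vartheta)-\tau_j(\vartheta_0)|$ have average at least $c\|\vartheta-\vartheta_0\|$. Each of them is at most $\|\vartheta-\vartheta_0\|/\nu$. It follows that
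$$
|\tau_j(\vartheta)-\tau_j(\vartheta_0)|\ge c\|\vartheta-\vartheta_0\|\quad\text{for at least }ck\text{ indices }j.\tag{8}
$$

Put $y=c\|u\|$, with $c$ from (8). By (8) and Lemma 8, the quantity
$$
-\ln\mathbf EZ_k^{1/2}(u)=-\sum_j\ln\mathcal A(h_j(u))
$$
is at least $c'\min(y,\sqrt k)$, and it is at least $c'y$ when $y\ge k^{r+1}$. This gives condition 3 with $\beta=1/(2r+2)$.

The risk of $\tilde\vartheta_k$ is continuous in $\vartheta$, so its locally uniform normalized limit is continuous too. Efficiency follows.

For complete records and $h\in W$, the restriction of $X$ to $W$ is sufficient and has law $\mathbf N_h^1$. The affinity is exactly $e^{-c|h|}$ for all $h$. The proofs of both theorems therefore apply with $p=1$. ∎

**Proof of Proposition 1.** Let $D$ be the countable set of atoms of $\kappa$. In each block, $H$ consists of at most $1/\varepsilon$ cells of length $1/k$. By dominated convergence over the blocks, the continuous part of $\kappa$ gives $H$ a mass tending to zero. Thus $\kappa(H)\le\kappa(D)+o(1)$. Lemma 5 and the proof of Theorem 1 then give (2) with any $p\in(\kappa(D),1]$ in place of $p_r$.

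We have $0<\mathbf E\|\tilde\zeta\|^2<\infty$. Finiteness is part of Theorem 2, and an equivariant estimator without error would make the equivalent laws of $\mathcal E^1$ mutually singular. Efficiency therefore forces $\kappa(D)\ge p_1$.

The list $A(x)=\{t\in x:S(x)-t\in D\}$ almost surely has at most one element, because differences of distinct events avoid the countable set $D-D$. By (6),
$$
\kappa(D)=\mathbf E\sum_{t_i\in A}w_i\le\mathbf E\max_iw_i=p_1 .
$$
So equality holds. The maximum is almost surely unique, hence $A=\{\hat\tau\}$ and $S-\hat\tau\in D$ almost surely for $X^\circ$. By Lemma 1 the same holds for $X$. ∎

It remains to treat the Bayesian stamp.

**Lemma 9.** *For $S=\tilde\tau$, the law $\kappa$ has a density $f(y)\le Ce^{-c|y|}$, and $\int(g')^2/g<\infty$.*

**Proof.** Integrating $L$ and $hL$ between consecutive events gives
$$
\tilde\tau(X^\circ)=\Phi-\frac1{\lambda_1},\qquad \Phi=\sum_iw_it_i .
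$$

We first show that $\Phi$ always responds to one of the two gaps next to the origin. If the points with index $i\ge l$ move to the right at unit speed, then $\Phi$ changes at the rate
$$
\alpha_l=\sum_{i\ge l}w_i+\lambda_1\sum_{i'<l\le i}w_iw_{i'}(t_i-t_{i'}).
$$
Therefore $\partial\Phi/\partial\gamma_1=\alpha_1$ and $\partial\Phi/\partial\gamma_0=\alpha_0-1$. Since $w_0\le e^\ell w_1$ and $t_0<t_1$,
$$
\alpha_0-\alpha_1\le w_0+\lambda_1\sum_{i'<0}w_0w_{i'}(t_0-t_{i'})\le e^\ell\alpha_1 .
$$
Considering the cases $\alpha_0\le1/2$ and $\alpha_0>1/2$, we obtain
$$
\max_{l=0,1}\Bigl|\frac{\partial\Phi}{\partial\gamma_l}\Bigr|\ge c_0=\frac1{2(1+e^\ell)}.\tag{9}
$$

Fix $l\in\{0,1\}$ and put
$$
m_-=\frac{\sum_{i<l}L_i(t_i-t_{l-1})}{\sum_{i<l}L_i},\qquad m_+=\frac{\sum_{i\ge l}L_i(t_i-t_l)}{\sum_{i\ge l}L_i}.
$$
These variables do not depend on $\gamma_l$, and we claim that they have exponential tails. Each has the form $\sum_{i\ge0}V_is_i/\sum_{i\ge0}V_i$, where $V_0=1$, $|s_i|$ is a sum of $i$ independent identically distributed gaps, and $V_i$ is the product of the corresponding likelihood ratios. Hence
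$$
\mathbf P(|m_\pm|>y+1)\le\sum_i\mathbf E\bigl[(V_i|s_i|)^{1/2};\,|s_i|>y\bigr]\le Ce^{-cy}\sum_i\mathbf E\bigl[V_i^{1/2}e^{2c|s_i|}\bigr].
$$
The last series is geometric. At $c=0$ its ratio is the affinity of two different exponential laws, so it converges for small $c>0$. This proves the claim.

Now condition on all gaps except $\gamma=\gamma_l$. The variable $\Phi$ is a weighted mean of $m_-$ and $m_++\gamma$ if $l=1$, and of $m_--\gamma$ and $m_+$ if $l=0$. The ratio of the second weight to the first is a constant times $e^{\lambda_1\gamma}$. So the equation $\Phi=y$ has the form $\gamma+a=be^{\pm\lambda_1\gamma}$. It has at most two roots, and each root satisfies $\gamma\ge|y|-|m_-|-|m_+|$.

By a change of variables, the conditional law of $\Phi$ restricted to the event $\{|\partial\Phi/\partial\gamma_l|\ge c_0\}$ has density at most
$$
C\exp\{-c(|y|-|m_-|-|m_+|)\}
$$
for any small $c>0$. By (9), these two events cover the probability space. Taking expectations proves the bound on $f$.

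Next we bound $g$ from below. By (3), $e^{\lambda_1y}g(y)$ is nondecreasing. Choose $K$ with $\mathbf P_0(|\tilde\tau|\le K)\ge1/2$. Then $\mathbf P_{y-K}(y-2K\le\tilde\tau\le y)\ge1/2$, and the Cauchy–Schwarz inequality gives
$$
\frac14\le\mathbf E_0L^2(y-K,X)\ \mathbf P_0(y-2K\le\tilde\tau\le y)\le Ce^{C|y|}g(y).
$$
Since $g\le\lambda_1$, we conclude that $|\ln g(y)|\le C(1+|y|)$.

By (3) again, $g$ is absolutely continuous and $g'=\lambda_1(f-g)$. For $a\in\mathbb Z$,
$$
\int_a^{a+1}\frac{f^2}g\le Ce^{-c|a|}\int_a^{a+1}\Bigl(1+\frac{g'}{\lambda_1g}\Bigr)\le Ce^{-c|a|}(1+|a|).
$$
Thus $\int f^2/g<\infty$, and $I=\lambda_1^2\bigl(\int f^2/g-1\bigr)$ is finite. ∎

**Proof of Theorem 3.** We have $I>0$ because $g$ is not constant, and $\mathbb I$ is nonsingular by $\mathcal C_2$. Take $\varphi_k=1/(n\sqrt k)$. The shifts of the stamps are now $h_j=k^{-1/2}(v(\vartheta_j,u)+o(1))$, uniformly in $j$.

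Let $y_j$ be independent variables with a density $g$ of finite Fisher information. If $\max_j|h_j|\to0$ and $\sum_jh_j^2$ is bounded, then by [8, Chapter VI]
$$
\sum_j\ln\frac{g(y_j-h_j)}{g(y_j)}=-\sum_jh_j\frac{g'}g(y_j)-\frac I2\sum_jh_j^2+o_P(1).
$$
So the model is locally asymptotically normal with information matrix $\mathbb I$, along any convergent sequence of centers. The Hájek–Le Cam bound [9, Theorem 2.12.1] shows that the normalized local minimax risk is at least $\operatorname{tr}\mathbb I^{-1}$.

The same expansion gives condition 1 with a Gaussian shift limit. Condition 2 follows from $\rho^2(Q_0,Q_h)\le Ih^2/4$ and $\rho^2\le2$.

For condition 3, note that $1-\mathcal A(h)\sim Ih^2/8$ at zero. The function $\mathcal A$ is continuous and less than $1$ elsewhere. It decays exponentially, because $\tilde\tau$ has exponential tails by Lemmas 1 and 9. Hence $-\ln\mathcal A(h)\ge c\min(h^2,|h|)$, and (8) gives condition 3 with $\beta=1$.

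The theorem of Ibragimov and Khasminskii now yields asymptotic normality with locally uniform convergence of moments. So $\tilde\vartheta_k$ attains the bound. ∎

## 5. Numerical example

By (1), the probabilities $q_i=\mathbf P(N=i)$ satisfy
$$
q_0=p_1,\qquad iq_i=\sum_{l=1}^ia_lq_{i-l},\qquad p_r=q_0+\dots+q_{r-1}.
$$
For the values $\lambda_0=1$, $\lambda_1=2$ used in the simulations of [5], we have $p_1=(2-\ln3)/3$, and the recursion gives the following table.

| Tolerated error $\Delta$, in units of $1/n$ | Best fraction $p_r$ | Risk relative to complete records |
|---|---|---|
| $1\ll\Delta\ll k$ | 0.300 | 11.08 |
| $k\ll\Delta\ll k^2$ | 0.485 | 4.25 |
| $k^2\ll\Delta\ll k^3$ | 0.611 | 2.68 |
| $k^3\ll\Delta\ll k^4$ | 0.701 | 2.03 |
| $k^4\ll\Delta\ll k^5$ | 0.768 | 1.70 |

The first row is attained by the MLE. None of these numbers depends on the geometry of the network. For the Bayesian stamp the relative risk grows linearly in $k$.

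## 6. Discussions

Observation on the whole line is not essential for the MLE. Suppose that, in the original units, the sensors observe only $[0,T]$ and all arrival times stay away from the endpoints. By (5), the maximizer of the likelihood over $[0,T]$ differs from $\hat\tau$ with probability at most $2e^{-cn}$. So the conclusions of Theorem 2 for $r=1$ hold for this estimator whenever $\ln k=o(n)$.

A natural requirement is that the stamps have bounded errors in the original units. If $k^{r-1}\ll n\ll k^r$, Theorems 1 and 2 show that the best fraction under this requirement is $p_r$, and that it is attained by consistent estimators of the arrival times. In particular, when $n=o(k)$, no equivariant estimator with bounded error is a better message than the MLE.

The cost of sending one stamp depends strongly on the signal-to-noise ratio. By (1), $p_1\to1$ as $\lambda_1/\lambda_0\to\infty$, while $p_1\sim\frac12(\lambda_1/\lambda_0)^2$ as $\lambda_1/\lambda_0\to0$.

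We have not determined the best risk for tolerances of exact order $k^r$, where the passage from $p_r$ to $p_{r+1}$ takes place. We have also assumed that the signal is constant after its arrival, which makes (3) exact. We expect the same constants, as $n\to\infty$, for the signals of general shape considered in [5], but this is not proved here.
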